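\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Thresholds of permutation invariant boolean CSP]{The asymptotic threshold of every permutation invariant boolean CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A permutation invariant boolean CSP of arity $k$ is given by a nonempty set $I\subseteq\{1,\dots,k-1\}$. Each constraint requires the number of ones among $k$ unnegated variables to lie in $I$. We prove that random instances are satisfiable with high probability up to $1-o(1)$ times the first moment bound as $k\to\infty$, uniformly over all sets $I$. This locates the phase transition of every problem in the class to leading order. For positive $1$-in-$k$-SAT it is at $(\frac{e}{e-1}+o(1))\log k/k$. One ingredient is an inequality of Borell type: among subsets of the line whose translates all have Gaussian measure at most $g$, the centred interval of measure $g$ is the most noise stable.
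\end{abstract}

\maketitle

\section*{Introduction}

Boufkhad and Dubois \cite{BD} sought one method that would bound the threshold of all boolean Constraint Satisfaction Problems (CSP) defined by a permutation invariant relation. The class contains Exact Cover, hypergraph $2$-colouring, discrepancy problems and congruence constraints. They showed that the second moment method gives a positive lower bound for each of them, if it is applied to \emph{characteristic solutions}. These are the solutions whose density of ones locally maximizes the probability of satisfying a constraint. Their general bound is not tight. For positive $1$-in-$k$-SAT, a separate analysis left the threshold between $\log k/k$ and $\log^2k/k$.

Sharp results are known for particular problems. Hypergraph $2$-colouring has its threshold at $(1+o(1))2^{k-1}\log2$ \cite{AM}. When all variables have the same degree, the threshold is known for $1$-in-$k$-SAT \cite{CFMR,Mo} and for $2$-in-$4$-SAT \cite{PP}. An algorithmic bound for positive $1$-in-$3$-SAT is in \cite{KM}, and physicists study the class under the name of occupation problems \cite{ZM}. The results on the $k$-SAT threshold \cite{AP,CP,DSS,Ca,Pa} concern clauses with random signs and do not cover this class.

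We determine the leading order of the threshold, for large arity, for \emph{every} member of the class. It is the first moment bound, optimized over the density of ones. No assumption is made on the relation, and the thresholds covered range from order $\log k/k$ to order $2^k$.

The idea is to replace the local maximality that defines characteristic solutions by a global one. The second moment can fail at a stationary density when the relation is too stable under noise. We show that if no other density has a better first moment, then the relation cannot be that stable. This rests on two inequalities, a Gaussian one and a Poisson one. In the Poisson case, where a constraint contains boundedly many ones, the solutions that survive longest put their ones on variables of atypically low degree, and we give a construction that finds them.

\section{Basic definitions and main results}

Let $k\ge3$ and $\emptyset\ne I\subseteq\{1,\dots,k-1\}$. The random instance $I(m,n)$ has $n$ boolean variables and $m=\lfloor rn\rfloor$ independent constraints, each a uniform tuple of $k$ distinct variables. A valuation is a solution if the number of ones in each constraint belongs to $I$. The abbreviation w.h.p.\ refers to $n\to\infty$ with $k,I,r$ fixed. Put $H(x)=-x\log x-(1-x)\log(1-x)$ and
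\[
b_x(i)=\binom ki x^i(1-x)^{k-i},\qquad g_I(x)=\sum_{i\in I}b_x(i),\qquad
\hat r_I=\max_{0<x<1}\frac{H(x)}{-\log g_I(x)}.
\]

\begin{thm}\label{main}
For every $\varepsilon>0$ there is $k_0$ such that, for all $k\ge k_0$ and all nonempty $I\subseteq\{1,\dots,k-1\}$, the instance $I(\lfloor rn\rfloor,n)$ is w.h.p.\ satisfiable if $r<(1-\varepsilon)\hat r_I$, and w.h.p.\ unsatisfiable if $r>\hat r_I$.
\end{thm}

For a finite nonempty set $I$ of positive integers, let
\[
P_I(x)=\sum_{i\in I}\frac{x^i}{i!},\qquad y_I=\max_{x>0}\frac{\log P_I(x)}{x}.
\]
For $I=\{j\}$ the maximum is attained at $\lambda_j=e\,(j!)^{1/j}$ and equals $j/\lambda_j$, which increases with $j$. Hence $1/e\le y_I<1$ for every $I$.

\begin{corollary}\label{fixed}
Fix such a set $I$ and $\varepsilon>0$, and let $r_k=\frac{\log k}{(1-y_I)k}$. For large $k$, the instance is w.h.p.\ satisfiable if $r<(1-\varepsilon)r_k$ and w.h.p.\ unsatisfiable if $r>(1+\varepsilon)r_k$. For positive $1$-in-$k$-SAT, $r_k=\frac e{e-1}\frac{\log k}k$.
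\end{corollary}

Let $Z,Z_\rho$ be jointly Gaussian standard variables with correlation $\rho$.

\begin{thm}\label{gauss}
Let $\kappa>0$ and let $U:\mathbb R\to[0,1]$ be measurable, with $\E U(Z+s)\le\Prob(|Z|\le\kappa)$ for all $s\in\mathbb R$. Then for $0\le\rho\le1$,
\[
\E[U(Z)U(Z_\rho)]\le\Prob(|Z|\le\kappa,\ |Z_\rho|\le\kappa).
\]
\end{thm}

If only $s=0$ is constrained, half-lines are extremal by Borell's theorem \cite{Bo}. The different problem of symmetric sets is studied, for small correlation, in \cite{He}. Theorem \ref{gauss} also has an exact consequence for the Ising perceptron.

\begin{corollary}\label{perc}
Let $T\subseteq\mathbb R$ be a Borel set of Gaussian measure $g\in(0,1)$, and assume that no translate of $T$ has larger Gaussian measure. Let $G_1,\dots,G_{\lfloor\alpha n\rfloor}$ be independent standard Gaussian vectors in $\mathbb R^n$. The probability that some $x\in\{-1,1\}^n$ has $\langle G_a,x\rangle/\sqrt n\in T$ for all $a$ stays bounded away from $0$ if $\alpha<\log2/\log(1/g)$, and tends to $0$ if $\alpha>\log2/\log(1/g)$.
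\end{corollary}

Every bounded set of positive measure has a translate to which this applies. The case of a centred interval is due to \cite{APZ,ALS}. For general activations, formulas for the free energy are known at small $\alpha$ \cite{BNSX} and at positive temperature \cite{OA}.

We use two results from the literature. The first is the criterion of Creignou and Daud\'e \cite{CD1,CD2}, based on \cite{Fr}. It applies because our relations contain no constant tuple, fix no coordinate, and force no two coordinates to differ.

\begin{fact}\label{sharp}
For each $k\ge3$ and $I$ there is a sequence $r(n)$ such that, for all $\varepsilon>0$, the instance is w.h.p.\ satisfiable at ratio $(1-\varepsilon)r(n)$ and w.h.p.\ unsatisfiable at ratio $(1+\varepsilon)r(n)$.
\end{fact}

The second is due to Abbe, Li and Sly \cite[Lemma 3.4]{ALS}.

\begin{fact}\label{als}
Let $\kappa>0$, $g=\Prob(|Z|\le\kappa)$ and $0<\alpha<\log2/\log(1/g)$. The function
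\[
\alpha\log\Prob(|Z|\le\kappa,\ |Z_\rho|\le\kappa)+H\big(\tfrac{1+\rho}2\big)
\]
of $\rho\in[-1,1]$ attains its maximum at $\rho=0$.
\end{fact}

The upper bound in Theorem \ref{main} is Markov's inequality. A valuation with $p$ ones satisfies a constraint with probability at most $(1+O(1/n))g_I(p/n)$. So the expected number of solutions is at most a constant times $\sum_{p=1}^{n-1}e^{-(m/\hat r_I-n)H(p/n)}$, which tends to $0$ if $r>\hat r_I$.

For the lower bound we fill the $km$ positions in the constraints, called \emph{slots}, with independent uniform variables, and count ones with multiplicity.

\begin{definition}
A ratio $r$ is \emph{feasible} if the probability of satisfiability in this model stays bounded away from $0$ as $n\to\infty$. The \emph{depth} of $I$ is $\max_{i\in I}\min(i,k-i)$.
\end{definition}

Suppose $r$ is feasible. Deleting the $o(n)$ constraints with a repeated variable and applying Fact \ref{sharp}, we see that the original model is w.h.p.\ satisfiable at every smaller ratio. If Theorem \ref{main} were false, it would fail along a sequence of pairs $(k,I)$ with $k\to\infty$ whose depth either tends to infinity or is bounded. Sections \ref{deep} and \ref{shallow} exclude these two cases.

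\section{Second moment and weighted solutions}\label{deep}

\subsection{Second moment of the weighted number of solutions}

Let $0<\delta\le1/2$. Write $M_\delta(\rho)$ for the mutual information of two bits of mean $\delta$ and correlation $\rho\in[-\frac\delta{1-\delta},1]$. Put
\[
c(\rho)=\frac{M_{1/2}(\rho)}{\log2}=1-\frac{H(\frac{1+\rho}2)}{\log 2}\ge\frac{\rho^2}2 .
\]
The following lemma is proved in Appendix \ref{appA}.

\begin{lem}\label{info}
$M_\delta(\rho)\ge H(\delta)c(\rho)$.
\end{lem}

As in \cite{AP}, we weight the solutions. Let $w\ge0$ be supported on $I$. Take $k$ independent pairs of bits as above, and let $Y,Y'$ be the sums of their first and second coordinates. Assume $\E w(Y)=1$. The Fourier expansion on the biased cube gives
\begin{equation}\label{expansion}
S(\rho):=\E[w(Y)w(Y')]=1+\sum_{j\ge1}a_j\rho^j,\qquad a_j=\big(\E[w(Y)p_j(Y)]\big)^2,
\end{equation}
where the $p_j$ are the orthonormal polynomials of the law $b_\delta$.

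\begin{lem}\label{laplace}
If for some $\varepsilon>0$ we have $r\log S(\rho)\le(1-\varepsilon)H(\delta)c(\rho)$ on $[0,1]$, then $r$ is feasible.
\end{lem}

\begin{proof}
Give each valuation with $\lfloor\delta n\rfloor$ ones the weight $\prod_aw(i_a)$, where $i_a$ is its number of ones in constraint $a$. Let $X$ be the total weight. Rounding $\delta n$ changes the one-constraint expectations by $O(1/n)$, and $S(|\rho|)\ge\max(1,S(\rho))$. By Lemma \ref{info},
\[
\frac{\E X^2}{(\E X)^2}\le O(1)\,\E\,S(|\rho|)^m\le O(1)\,\E\,e^{(1-\varepsilon)nM_\delta(\rho)},
\]
where $\rho$ is the correlation of two independent uniform valuations with $\lfloor\delta n\rfloor$ ones. By Stirling's formula, each value of $\rho$ has probability at most $n^{O(1)}e^{-nM_\delta(\rho)}$, and the prefactor is $O(n^{-1/2})$ near $0$. The values are spaced $\Theta(1/n)$ apart and $M_\delta(\rho)\ge H(\delta)\rho^2/2$. So the ratio is bounded, and the Cauchy--Schwarz inequality concludes.
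\end{proof}

\subsection{Proof of Theorem \ref{gauss} and its corollary}

We prove a gradient bound and then compare two martingales. This is the scheme used for half-spaces in \cite{BL,El}, and the comparison is of the kind found in \cite{Ha}.

We may assume that $0<\rho<1$ and that $U$ is not almost everywhere zero. Multiplying $U$ by a constant close to $1$, we may assume that the hypothesis is strict. Let $\phi_t$ be the centred Gaussian density of variance $t$. Put $u_t=U*\phi_t$ and $h_t=\one_{[-\kappa,\kappa]}*\phi_t$. The function $h_t$ is even, tends to $0$ at infinity, and has $h_t'<0$ on $(0,\infty)$.

\begin{lem}\label{gradient}
For $0<t<1$ and $x\in\mathbb R$ we have $0<u_t(x)<h_t(0)$. If $z>0$ is defined by $u_t(x)=h_t(z)$, then $|u_t'(x)|\le|h_t'(z)|$.
\end{lem}

\begin{proof}
Let $z\ge0$ be arbitrary. The hypothesis is invariant under translation, so we may take $x=z$. The function $R(v)=\phi_1(v)/\phi_t(v-z)$ is convex because $t<1$. Let $\ell$ be the affine function equal to $R$ at $\pm\kappa$. Both $R-\ell$ and $\Delta=U-\one_{[-\kappa,\kappa]}$ are nonpositive on $[-\kappa,\kappa]$ and nonnegative outside. Hence
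\[
0>\int\Delta\phi_1\ge\int\Delta(v)\ell(v)\phi_t(v-z)\,dv
=\ell(z)(u_t-h_t)(z)+t\ell'\cdot(u_t'-h_t')(z).
\]
For $z=0$, $\ell$ is a positive constant, and the first claim follows. For $z>0$ we have $R(\kappa)<R(-\kappa)$, so $\ell'<0$. If $u_t(z)=h_t(z)$, this gives $u_t'(z)>-|h_t'(z)|$. Reflecting $U$ about $z$ gives the same bound for $-u_t'(z)$.
\end{proof}

For $0\le s\le\rho$ let $f_s=h_{1-\rho}^2*\phi_{\rho-s}$, and define $V(s,p)$ by
\[
V(s,h_{1-s}(z))=f_s(z),\qquad z>0 .
\]
The function $V$ is bounded and continuous, it is smooth for $s<\rho$, and $V(\rho,p)=p^2$. Both $f_s$ and $h_{1-s}$ solve the backward heat equation. Therefore
\begin{equation}\label{pde}
V_s+\tfrac12h_{1-s}'(z)^2V_{pp}=0 .
\end{equation}
With $\tau=\rho-s$, the derivative $V_p=f_s'(z)/h_{1-s}'(z)$ is the average of $2h_{1-\rho}(v)$ over $v>0$, for the density proportional to
\[
|h_{1-\rho}'(v)|\,e^{-v^2/(2\tau)}\sinh(zv/\tau).
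\]
If $z'>z$, then $\sinh(z'v/\tau)/\sinh(zv/\tau)$ increases with $v$, while $h_{1-\rho}(v)$ decreases. So the average decreases with $z$, and thus increases with $p$. This shows $V_p\ge0$ and $V_{pp}\ge0$.

Let $(B_s)$ be a Brownian motion from $0$, and consider the martingale $N_s=u_{1-s}(B_s)$. By Lemma \ref{gradient}, $N_s=h_{1-s}(z_s)$ with $z_s>0$. By It\^o's formula and \eqref{pde}, the drift of $V(s,N_s)$ is
\[
\tfrac12V_{pp}\big(u_{1-s}'(B_s)^2-h_{1-s}'(z_s)^2\big)\le0 .
\]
So $V(s,N_s)$ is a bounded supermartingale, and
\[
\E[U(Z)U(Z_\rho)]=\E N_\rho^2\le V(0,N_0)\le f_0(0)=\Prob(|Z|\le\kappa,\ |Z_\rho|\le\kappa).
\]
This proves Theorem \ref{gauss}.

Let $\alpha$ tend to its upper limit in Fact \ref{als}. With Theorem \ref{gauss} we obtain, for $U:\mathbb R\to[0,1]$, $0<L<\infty$ and $0\le\rho\le1$,
\begin{equation}\label{key}
\sup_s\E U(Z+s)\le e^{-L}\quad\Longrightarrow\quad e^{2L}\,\E[U(Z)U(Z_\rho)]\le e^{Lc(\rho)} .
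\end{equation}

For Corollary \ref{perc}, the number $X$ of solutions has mean $2^ng^{\lfloor\alpha n\rfloor}$, which gives the upper bound. By the Hermite expansion, $\E[U(Z)U(Z_\rho)]$ does not decrease when $\rho$ is replaced by $|\rho|$. For $\alpha=(1-\varepsilon)\log2/\log(1/g)$, \eqref{key} thus gives $\E X^2/(\E X)^2\le\E e^{(1-\varepsilon)nM_{1/2}(\rho)}$, where $\rho$ is the average of $n$ independent uniform signs. This is bounded as in Lemma \ref{laplace}, and the corollary follows.

\subsection{Proof of Theorem \ref{main} for unbounded depth}

Let $\delta_*$ attain the maximum in the definition of $\hat r_I$. Exchanging $0$ and $1$ if needed, assume $\delta_*\le1/2$. Put $L=-\log g_I(\delta_*)$. By optimality and the concavity of $H$,
\begin{equation}\label{global}
-\log g_I(x)\ge L\,\frac{H(x)}{H(\delta_*)}\ge L\Big(1-\frac{|x-\delta_*|}{\delta_*}\Big).
\end{equation}
Let $k\delta\ge1$ be the mean of the law $b_{\delta_*}$ conditioned on $I$. Stationarity at $\delta_*$ reads
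\[
\frac{k(\delta-\delta_*)}{\delta_*(1-\delta_*)}=\frac{g_I'(\delta_*)}{g_I(\delta_*)}=-L\,\frac{H'(\delta_*)}{H(\delta_*)} .
\]
Since $0\le\delta_*H'(\delta_*)\le H(\delta_*)$, it follows, whatever the depth, that
\begin{equation}\label{shift}
0\le k(\delta_*-\delta)\le L,\qquad H(\delta_*)\le\delta_*\log(e/\delta_*)\le\delta_*\log(ek).
\end{equation}

From now on in this section, limits are taken along a sequence of pairs $(k,I)$ whose depth $J$ tends to infinity.

\begin{lem}\label{size}
$k\delta_*\to\infty$ and $L=O(\log(k\delta_*))$.
\end{lem}

\begin{proof}
Stirling's formula gives $b_{i/k}(i)\ge1/(3\sqrt{\min(i,k-i)})$. Hence
\[
k\hat r_I\ge \frac{J\log(k/J)}{\log(3\sqrt J)} .
\]
Considering $J\le\sqrt k$ and $\sqrt k<J\le k/2$ separately, we get $k\hat r_I/\log k\to\infty$. By \eqref{shift}, $L=o(k\delta_*)$. Also $L\ge(1-\delta_*)^k\ge4^{-k\delta_*}$, because $0\notin I$. So $k\delta_*\to\infty$. By Chernoff's bound, $I$ contains some $i$ with $|i-k\delta_*|\le k\delta_*/2$. Then \eqref{global} at $x=i/k$ gives $L\le2\log(3\sqrt i)$.
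\end{proof}

Put $\sigma^2=k\delta(1-\delta)$. We now know that $\delta\sim\delta_*$, $H(\delta)\sim H(\delta_*)$, $\sigma\to\infty$ and $L=O(\log\sigma)$. We use the density $\delta$ and the weight
\[
w=e^L\,\one_I\Lambda,\qquad\Lambda=b_{\delta_*}/b_\delta .
\]
Expectations and norms below refer to $b_\delta$. We have $\E w=1$, and $a_1=0$ by the choice of $\delta$. So $\delta$ is stationary for the weighted relation, as the characteristic densities of \cite{BD} are for the unweighted one.

\begin{lem}\label{stable}
For every $\varepsilon>0$, eventually $\log S(\rho)\le(1+\varepsilon)Lc(\rho)$ for all $\rho\in[0,1]$.
\end{lem}

\begin{proof}
Let $\xi(i)=(i-k\delta)/\sigma$. Then $\E e^{|\xi|}=O(1)$, and \eqref{shift} gives
\[
|\log\Lambda|\le O(L/\sigma)(1+|\xi|).
\]
Thus $\|\Lambda-1\|_q=O_q(L/\sigma)$ for each fixed $q\ge1$. The moments of $\xi$ converge to the Gaussian ones. So for fixed $j$, the polynomial $p_j$, written in the variable $\xi$, converges to the $j$th normalized Hermite polynomial. H\"older's inequality gives
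\[
S(1)=e^{2L}\E[\one_I\Lambda^2]\le e^{2L}(\E[\one_I\Lambda])^{1-1/q}(\E\Lambda^{q+1})^{1/q}=e^{(1+1/q)L+O_q(L/\sigma)} .
\]
Hence $\log S(1)\le(1+o(1))L$. Fix $\rho_1\in(0,1)$ with $(1+\varepsilon)c(\rho_1)>1$. The claim holds on $[\rho_1,1]$ by monotonicity. For $[0,\rho_1]$ we may pass to a subsequence along which $L$ converges in $[0,\infty]$. Since $a_1=0$,
\begin{equation}\label{quad}
\log S(\rho)\le(\rho/\rho_1)^2(S(\rho_1)-1)\qquad(0\le\rho\le\rho_1).
\end{equation}

\emph{Case $L\to0$.} Here $b_\delta(I^c)=O(L)$ and $\|w-1+\one_{I^c}\|_2=O(L)$. For fixed $j\ge1$,
\[
\sqrt{a_j}\le b_\delta(I^c)^{3/4}\|p_j\|_4+O(L),
\]
so $a_j=o(L)$. As $\sum_{j\ge1}a_j=S(1)-1=O(L)$, we get $S(\rho_1)-1=o(L)$. Now use \eqref{quad}.

\emph{Case $L\to L_0\in(0,\infty)$.} Along a subsequence, the functions $x\mapsto\one_I(\lfloor k\delta+\sigma x\rfloor)$ converge weak-$*$ in $L^\infty$ to some $U:\mathbb R\to[0,1]$. By the local limit theorem and \eqref{global},
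\[
\E U(Z+s)=\lim g_I(\delta+s\sigma/k)\le e^{-L_0}\qquad\text{for all }s.
\]
By the same theorem and uniform integrability, each coefficient in \eqref{expansion} converges to the corresponding coefficient of $S_\infty(\rho)=e^{2L_0}\E[U(Z)U(Z_\rho)]$. The coefficients are uniformly bounded, and the first two are $1$ and $0$. So $S(\rho)=S_\infty(\rho)+o(1)\rho^2$ uniformly on $[0,\rho_1]$. Now use \eqref{key}.

\emph{Case $L\to\infty$.} By \eqref{quad} it suffices to prove $S(\rho_1)=O(1)$. Call $\{|\xi|\le\log^2\sigma\}$ the window. The event that $Y$ or $Y'$ is outside it contributes at most $e^{2L}\|\Lambda\|_4^2\,O(e^{-(\log^2\sigma)/2})=o(1)$. In the window, $\Lambda\le2$.

Consider a cell $\{s\le\xi<s+1\}$ that meets the window, and put $x=\delta+s\sigma/k$. By \eqref{global}, $g_I(x)\le2e^{-L}$. On the cell, $b_x=\Omega(1/\sigma)$. So the cell contains $O(\sigma e^{-L})$ elements of $I$. Summing over pairs of cells, we get $S(\rho_1)=O(1)$ from the following bound at correlation $\rho_1$:
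\[
\Prob(Y=i,\ Y'=i')=O(\sigma^{-2})\,e^{-|\xi(i)|-|\xi(i')|}.
\]
To prove it, tilt the law by $e^{\pm\xi(Y)\pm\xi(Y')}$, whose mean is $O(1)$. The $k$ pairs of bits remain independent. Each equals $(0,0)$ with probability $\Omega(1)$, and each of $(1,0)$, $(0,1)$ with probability $\Omega(\sigma^2/k)$. The characteristic function of $(Y,Y')$ therefore has modulus at most $e^{-\Omega(\sigma^2|\theta|^2)}$ for $\theta\in[-\pi,\pi]^2$. By Fourier inversion, all atoms of the tilted law are $O(\sigma^{-2})$.
\end{proof}

Since $\hat r_I=H(\delta_*)/L$, Lemmas \ref{laplace} and \ref{stable} show that $(1-3\varepsilon)\hat r_I$ is eventually feasible. This settles the case of unbounded depth.

\section{Bounded depth case: end of the proof of Theorem \ref{main}}\label{shallow}

\begin{prop}\label{pois}
Fix a finite nonempty set $I$ of positive integers and $0<\gamma<1/(1-y_I)$. For large $k$, the ratio $\gamma\log k/k$ is feasible.
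\end{prop}

Let us first deduce Theorem \ref{main} and Corollary \ref{fixed}. Take a sequence of sets $I_k$ of depth at most $J$. Along a subsequence, $I_k\cap[1,J]$ and $(k-I_k)\cap[1,J]$ are constant. Let $y$ be the largest value of $y_I$ over those of these two sets that are nonempty. Suppose $\delta_*\le1/2$, the other case being symmetric. Then $x=k\delta_*$ lies in $[1,k/2]$, and
\[
g_{I_k}(\delta_*)\le e^{-(1-y-J/k)x}+k^{J+1}2^{J-k}=e^{-(1-y-o(1))x}.
\]
By \eqref{shift}, $\hat r_{I_k}\le(1+o(1))\frac{\log k}{(1-y)k}$. Proposition \ref{pois}, applied to the set that defines $y$, gives the matching lower bound. Both statements follow.

We now prove the proposition. We let $n\to\infty$ first. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with $I,\gamma$ fixed, and $O_k(\cdot)$ allows a dependence on $k$ but not on $n$.

Write $P=P_I$, $y=y_I$ and $i_0=\min I$. Let $\lambda$ attain the maximum defining $y$, and put $\mu=y\lambda$. Then $P(\lambda)=e^\mu$. By stationarity, the law $p(i)=e^{-\mu}\lambda^i/i!$ on $I$ has mean $\mu$. The Poisson counterpart of \eqref{key} is proved in Appendix \ref{appB}.

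\begin{lem}\label{poisineq}
For $0\le t\le1$,
\[
\Phi(t):=\sum_{\ell\ge0}\frac{(t\lambda)^\ell}{\ell!}\,P^{(\ell)}\big((1-t)\lambda\big)^2\le e^{(2-t)\mu}.
\]
\end{lem}

\subsection{Solutions carried by variables of low degree}

The mean degree of a variable is $d=\gamma\log k$. Put
\[
D=\lfloor yd\rfloor,\qquad K=k\,\frac{e^{-d}d^{D-1}}{(D-1)!},\qquad K'=(D+1)D^{20},\qquad\zeta=D^{-7}.
\]
On average, a constraint has $K$ slots filled by variables of degree $D$. By Stirling's formula,
\begin{equation}\label{room}
\frac{\log K}D=\log\frac1y+\eta+o(1),\qquad\eta=\frac{1/\gamma-(1-y)}y>0 .
\end{equation}

We will put most of the ones on variables of degree $D$. For the second moment to be bounded, all their slots must have exactly the same probability of receiving a one. But the number of these slots varies from one constraint to another. We correct this with a small set $W$ of variables of degree $D+1$. Conditioning on degrees and setting aside an atypical part are ideas used for $k$-SAT in \cite{CP,DSS}. The next lemma is proved in Appendix \ref{appC}.

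\begin{lem}\label{structure}
For large $k$, with probability at least $1/3$, revealing part of the instance yields a partition $B,B',A$ of the constraints, with $|A|\ge m/2$, and disjoint sets of variables $V_1,V_2,W,F$ with the following properties.
\begin{enumerate}
\item[(a)] $V_1$ is the set of variables of $B$. Some valuation of $V_1$ puts exactly $i_0$ ones in each constraint of $B$.
\item[(b)] Each constraint of $B'$ has exactly one slot in $V_1$. The other slots of $B'$ hold distinct variables of degree at most $D^2$, which form $V_2$.
\item[(c)] Each $a\in A$ has no slot in $V_1$ and at most one in $V_2$. It has $(1\pm2\zeta)K'$ slots in $W$, holding distinct variables, and $K_a=(1\pm2\zeta)K$ slots in $F$, called free slots.
\item[(d)] The variables of $W$ have degree $D+1$, those of $F$ have degree $D$, and all occur only in $A$. Only the contents of the free slots are unrevealed. Their partition into blocks of size $D$, one per variable, is conditionally uniform.
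\item[(e)] For all $x\in\mathbb R^A$, $\ \sum_{v\in W}\big|\sum_{a\ni v}x_a\big|\ge D^{17}\|x\|_1$.
\end{enumerate}
\end{lem}

Condition on such an outcome. Give $V_1$ the valuation of (a), and give the value $0$ to all variables outside the four sets. Let
\[
N=\sum_{a\in A}K_a,\qquad\pi=\frac{\mu-D^{-2}}K,\qquad R=\pi N=(1+O(D^{-2}))\mu|A| .
\]
We draw a random set $\omega$ of free slots by the following independent choices.
\begin{enumerate}
\item Each constraint of $B'$ sets to $1$ a uniform subset of its variables in $V_2$, of the size ($i_0$ or $i_0-1$) that gives it $i_0$ ones. It sets its other variables in $V_2$ to $0$.
\item Each $v\in W$ is \emph{active} with a probability $x_v$ to be chosen. It takes the value $1$ if it is active, no other variable of $W$ sharing a constraint with it is active, and none of its constraints has a one in $V_2$. Otherwise it takes the value $0$.
\item Each $a\in A$ now has $s_a\in\{0,1\}$ ones. It draws $i_a$ with law $p$ and puts in $\omega$ a uniform subset of $j_a=i_a-s_a$ of its free slots.
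\end{enumerate}
If $\omega$ is a union of blocks, we obtain a solution by setting the corresponding variables to $1$ and the rest of $F$ to $0$.

\begin{lem}\label{balance}
There are probabilities $x_v=\Theta(D^{-2}/K')$ such that $\E j_a=\pi K_a$ for every $a\in A$.
\end{lem}

\begin{proof}
Let $e_a=O(1/k)$ be the probability that $a$ has a one in $V_2$. The probabilities $z_v=\Prob(v=1)$ must satisfy
\[
\sum_{v\in W\cap a}z_v=\mu-\pi K_a-e_a=D^{-2}+O(\zeta).
\]
The constant vector $D^{-2}/K'\sim D^{-23}$ solves this system up to errors $O(\zeta)$. The left side of (e) is the support function of the image of $[-1,1]^W$ under $z\mapsto(\sum_{v\in W\cap a}z_v)_a$. So this image contains $[-D^{17},D^{17}]^A$, and a correction of size $O(D^{-24})$ removes the errors. We get an exact solution $z_v=(1+o(1))D^{-2}/K'$.

It remains to solve $z_v=x_vq_v\prod_{u\sim v}(1-x_u)$. Here $q_v=1-O(D/k)$ is the probability that no constraint of $v$ has a one in $V_2$, and $u$ ranges over the $O(DK')$ other variables of $W$ sharing a constraint with $v$. The continuous map
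\[
(x_v)_v\longmapsto\Big(\frac{z_v}{q_v\prod_{u\sim v}(1-x_u)}\Big)_v
\]
sends $\prod_v[z_v,2z_v]$ into itself, since the denominators are $1-O(1/D)$. By Brouwer's theorem it has a fixed point.
\end{proof}

By (b) and (c), the construction is local in the following sense.
\begin{quote}
$(*)$ The vector $(j_a)$ is a function of $D^{O(1)}m$ independent choices, and changing one choice changes at most $D^{O(1)}$ coordinates.
\end{quote}

Let $\mathcal E$ be the event that $D$ divides $|\omega|$, and that $|\omega|$ and $\sum_ai_a$ are within $T\sqrt m$ of their means $R$ and $\mu|A|$. For a large constant $T=T(k)$, $\Prob(\mathcal E)$ is bounded away from $0$ as $n\to\infty$. To see this, select $D$ variables of $W$, no two in a common constraint. With probability bounded away from $0$, their neighbours in $W$ are inactive and their constraints have no one in $V_2$. Activating a selected variable then lowers $|\omega|$ by exactly $D+1$. So divisibility has probability bounded away from $0$. Both variances are $O_k(m)$ by $(*)$, and Chebyshev's inequality gives the claim.

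\subsection{Second moment and proof of Proposition \ref{pois}}

Let $\beta(\omega)$ be the probability that $\omega$ is a union of blocks. Define, as a function of the partition,
\[
X=\E_\omega\Big[\frac{\one\{\omega\text{ is a union of blocks}\}}{\beta(\omega)}\,;\,\mathcal E\Big].
\]
Then $\E X=\Prob(\mathcal E)$, and $X>0$ implies satisfiability. It suffices to prove $\E X^2=O_k(1)$.

Colour the free slots with at most four colours, with empirical law $\nu$ and class sizes divisible by $D$. The probability that all blocks are monochromatic is
\[
\binom{N/D}{\nu N/D}\Big/\binom N{\nu N},
\]
which by Stirling's formula is $e^{-(1-1/D)NH(\nu)}$ up to a factor bounded in terms of $D$. Here $H(\nu)$ is the entropy of $\nu$. Let $(\omega',\mathcal E')$ be an independent copy of $(\omega,\mathcal E)$. Let $\nu$ be the empirical law of $(\one_\omega,\one_{\omega'})$ and $\mathcal I(\nu)$ its mutual information. Then
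\[
\E X^2\le O_k(1)\,\E\big[e^{(1-1/D)N\mathcal I(\nu)};\,\mathcal E\cap\mathcal E'\big].
\]

For $0\le q\le R$, let $\nu_q$ be the law on $\{0,1\}^2$ with both means $\pi$ and $\nu_q(1,1)=q/N$. Write $\mathcal D$ for the relative entropy with respect to $\mathrm{Bernoulli}(\pi)^{\otimes2}$, and put $f(q)=N\mathcal D(\nu_q)$. Let $Q=|\omega\cap\omega'|$ and $\hat Q=\min(Q,R)$. On $\mathcal E\cap\mathcal E'$ we have $\nu=\nu_{\hat Q}+O_k(n^{-1/2})$, and hence
\[
N\mathcal I(\nu)\le N\mathcal D(\nu)\le(1+D^{-2})f(\hat Q)+O_k(1).
\]
Near the product law this follows from the quadratic expansion of $\mathcal D$, and away from it by uniform continuity. With $\theta=(1-1/D)(1+D^{-2})$, it remains to show that
\begin{equation}\label{goal}
\E\big[e^{\theta f(\hat Q)};\,\mathcal E\cap\mathcal E'\big]=O_k(1).
\end{equation}

\emph{Small overlaps.} Given $(j_a)$ and $(j_a')$, $Q$ is a sum of independent hypergeometric variables. Comparison with binomial variables \cite[Theorem 4]{Ho} gives, for $u\ge-1$,
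\[
\E(1+u)^Q\le\E\exp\Big(u\sum_aj_aj_a'/K_a\Big).
\]
By Lemma \ref{balance}, the sum has mean exactly $\bar Q=\pi^2N$. Note that $\pi\bar Q=\Theta(m/K^2)$. By $(*)$ and the bounded differences inequality, there is a constant $C>0$ with
\[
\E(1+u)^Q\le\exp\big(u\bar Q+D^C\pi\bar Qu^2\big).
\]
Let $\varphi(u)=(1+u)\log(1+u)-u\ge u^2/(2+|u|)$. Applying $x\log(x/x')-x+x'\le(x-x')^2/x'$ to the three cells other than $(1,1)$, we get
\[
f((1+u)\bar Q)\le\bar Q\varphi(u)+3\pi\bar Qu^2 .
\]
Put $t_0=D^{-C-3}$, and let $q=(1+u)\bar Q\in[0,t_0R]$. Then $|u|\le t_0/\pi$, so $\pi u^2\le3t_0\varphi(u)$. Thus $f(q)\le(1+D^{-2})\bar Q\varphi(u)$. By Markov's inequality, $\Prob(Q\ge q)$ for $u\ge0$, and $\Prob(Q\le q)$ for $u\le0$, are at most $e^{-(1-D^{-2})\bar Q\varphi(u)}$. Since $\theta(1+D^{-2})<1-D^{-2}$, integrating these tails shows that $Q\le t_0R$ contributes $O_k(1)$ to \eqref{goal}.

\emph{Large overlaps.} For $t_0\le t\le1$ we have $\pi=o(t)$. Expanding the four cells gives, uniformly in $t$,
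\begin{equation}\label{fexp}
f(tR)=R\big(t\log(t/\pi)+2(1-t)\log(1-t)+t+o(t)\big).
\end{equation}
First let $t\le t_1=1-D^{-2}$. In each constraint $a$, enlarge the two chosen sets at random to sizes $i_a$ and $i_a'$. Let $Q_a$ be the size of the intersection of the enlarged sets. Then $Q\le\sum_aQ_a$, and the triples $(i_a,i_a',Q_a)$ are independent. Moreover
\[
\E\Big[\binom{Q_a}\ell\,\Big|\,i_a,i_a'\Big]=\binom{i_a}\ell\binom{i_a'}\ell\Big/\binom{K_a}\ell .
\]
Put $z=t/((1-t)^2\lambda)$. Then
\[
\E\big[(1-t)^{i_a+i_a'}(1+zK)^{Q_a}\big]
=e^{-2\mu}\sum_{\ell=0}^{\max I}\frac{K^\ell}{\ell!\binom{K_a}\ell}\cdot\frac{(t\lambda)^\ell}{\ell!}P^{(\ell)}\big((1-t)\lambda\big)^2 .
\]
This equals $e^{-2\mu}\Phi(t)+O(\zeta t)$, which is at most $e^{-t\mu+O(\zeta t)}$ by Lemma \ref{poisineq}. On $\mathcal E\cap\mathcal E'$ we have $\sum_a(i_a+i_a')\le2\mu|A|+2T\sqrt m$. So Markov's inequality gives
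\begin{align*}
\log\Prob(Q\ge tR,\ \mathcal E\cap\mathcal E')
&\le-tR\log(zK)-2\mu|A|\log(1-t)-t\mu|A|+o(tR)\\
&=-f(tR)+tR\big(\log(1/y)+o(1)\big).
\end{align*}
In the second line we used \eqref{fexp}, the relation $\pi K\sim y\lambda$, and $D^{-2}|\log(1-t)|=o(t)$. Since $|\log t|=O(\log D)$, \eqref{room} and \eqref{fexp} also give
\[
(1-\theta)f(tR)=tR\big(\log(1/y)+\eta+o(1)\big).
\]
Therefore
\[
e^{\theta f(tR)}\,\Prob(Q\ge tR,\ \mathcal E\cap\mathcal E')\le e^{-(\eta-o(1))tR}.
\]
This bound extends to $t_1<t\le1$, because there $f(tR)=f(t_1R)+o(R)$ by \eqref{fexp}. There are $O_k(n)$ values of $\hat Q$, so the large overlaps contribute an exponentially small amount. This proves \eqref{goal} and Proposition \ref{pois}, and completes the proofs of Theorem \ref{main} and Corollary \ref{fixed}.

\section{Discussion}

It is conjectured in \cite{BD} that the best characteristic density is the one with the largest first moment. That statement concerns a fixed $k$ and unweighted solutions, and we do not prove it. Theorem \ref{main} shows that the first moment is the right criterion for large $k$, provided it is maximized over all densities. For $1$-in-$k$-SAT the maximizer is close to $e/k$, while the characteristic density is $1/k$. This accounts for the factor $e/(e-1)$.

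Theorem \ref{main} does not extend to arbitrary random CSP. With random negations, $1$-in-$k$-SAT has threshold $1/\binom k2$ \cite{ACIM}, while its first moment bound is of order $1/k$. Even within our class there is little room. At $\kappa=1.35$ and $\alpha$ at its upper limit, the two contributions of order $\rho^2$ in Fact \ref{als} differ in size by less than two percent. This is why we needed the exact extremal set in Theorem \ref{gauss}.

Our proof uses compactness and gives no value of $k_0(\varepsilon)$. It would be interesting to know the largest relative gap between $\hat r_I$ and the threshold at a given arity, and which sets $I$ attain it.

\appendix

\section{Proof of Lemma \ref{info}}\label{appA}

Put $q=\delta(1-\delta)$. The four cell probabilities are $\delta^2+q\rho$, $(1-\delta)^2+q\rho$, and twice $q(1-\rho)$. We have $M_\delta(0)=M_\delta'(0)=0$, and $M_\delta''$ is $q^2$ times the sum of the inverses of these probabilities. This gives
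\[
\frac{M_\delta''(\rho)}{M_{1/2}''(\rho)}=\frac{q(1+\rho)^2}{q(1+\rho)^2+(1-4q)\rho}.
\]
For $\rho<0$ the ratio is at least $1$, so $M_\delta\ge M_{1/2}\ge H(\delta)c$. On $(0,1)$ the ratio is nonincreasing, because $\rho/(1+\rho)^2$ increases. By two applications of the monotone form of l'H\^opital's rule, $M_\delta/M_{1/2}$ is nonincreasing too. Its value at $1$ is $H(\delta)/\log2$. \qed

\section{Proof of Lemma \ref{poisineq}}\label{appB}

Put $g(x)=e^{-x}P(x)$ and $L=(1-y)\lambda$, so that $g(\lambda)=e^{-L}$. Let $G$ be a complex Gaussian variable with density $e^{-|z|^2}/\pi$. Write $\alpha=t\lambda$ and $\beta=(1-t)\lambda$. The powers of $G$ are orthogonal and $\E|G|^{2\ell}=\ell!$, so $\Phi(t)=\E|P(\beta+\sqrt\alpha\,G)|^2$. Translating $G$ by $\sqrt\alpha$, we obtain
\[
S(t):=e^{2L-(2-t)\lambda}\Phi(t)=e^{2L}\,\E|g(\lambda+\sqrt\alpha\,G)|^2=1+\sum_{j\ge1}a_jt^j,
\qquad a_j=\frac{\lambda^jg^{(j)}(\lambda)^2}{j!\,g(\lambda)^2}.
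\]
We must prove $S(t)\le e^{Lt}$. There is equality at $t=1$, since $\Phi(1)=P(\lambda)$.

We have $a_1=(1-y)L\le2L/3$, and $a_2=\frac12(a_1-v)^2$ with $v=-\lambda(\log P)''(\lambda)$. The function $\log P(x)-yx$ is maximal at $\lambda$, so $v\ge0$. Also $v=(\mu-\operatorname{Var}p)/\lambda\le1$. Hence $a_2\le\frac12\max(a_1,1-a_1)^2$.

\emph{Case $L\le2.2$.} Take $\ell=2$ if $L\le1$, and $\ell=3$ otherwise. Let
\[
\psi(t)=t^{-\ell}\Big(e^{Lt}-1-\sum_{1\le j<\ell}a_jt^j\Big).
\]
Since $a_j\le L^j/j!$ for $j<\ell$, $\psi$ is a sum of integer powers of $t$ with nonnegative coefficients. So it is convex on $(0,1]$. Moreover
\[
\psi'(1)=(L-\ell)e^L+\ell+\sum_{1\le j<\ell}(\ell-j)a_j .
\]
For $\ell=2$ this is at most $(L-2)e^L+2+2L/3$. That function is convex on $[0,1]$, vanishes at $0$ and is negative at $1$.

For $\ell=3$, note that $2a+\frac12\max(a,1-a)^2$ increases with $a\ge0$. So $\psi'(1)\le(L-3)e^L+3+4L/3+2L^2/9$. That function is convex on $[1,2.2]$, and its values at the ends are below $-0.8$ and $-0.2$.

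In both cases $\psi'(1)\le0$. Thus $\psi(t)\ge\psi(1)=\sum_{j\ge\ell}a_j$ on $(0,1]$, which implies $e^{Lt}\ge S(t)$.

\emph{Case $L>2.2$.} Let $j=\max I$. Then $\mu\le j$ and $y\ge j/\lambda_j$, so $L=\mu(1-y)/y\le\lambda_j-j$. For $j=1,\dots,6$, the numbers $\lambda_j-j$ are below
\[
1.72,\quad1.85,\quad1.94,\quad2.02,\quad2.09,\quad2.14 .
\]
So $j\ge7$ and $y\ge7/\lambda_7>3/4$.

By the definition of $y$, $|P(z)|^2\le e^{2y|z|}\le e^{ys+y|z|^2/s}$ for all complex $z$ and all $s>0$. For $t<1$ take $s=\beta+y\alpha$. The Gaussian integral gives $\Phi(t)\le(1+y\alpha/\beta)e^{2y\beta+y^2\alpha}$, that is,
\[
\log S(t)\le\chi(t):=\log\frac{1-(1-y)t}{1-t}+(1-y)Lt .
\]
The power series of $\chi$ has nonnegative coefficients, so $\chi$ is convex, and $\chi(0)=0$. Also
\[
\frac{\chi(2/3)}L\le\frac{\log(1+2y)}{2.2}+\frac23(1-y)\le\frac{\log2.5}{2.2}+\frac16<0.59<1+\log\frac23<\frac23,
\]
since the second expression decreases for $y\ge3/4$. By convexity, $\log S(t)\le Lt$ on $[0,2/3]$. Finally, $\log S$ is a convex function of $\log t$, and it is at most $L(1+\log t)$ at $t=2/3$ and at $t=1$. So $\log S(t)\le L(1+\log t)\le Lt$ on $[2/3,1]$. \qed

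\section{Proof of Lemma \ref{structure}}\label{appC}

\emph{Small sets are sparse.} For a set $S$ of constraints with set of variables $V(S)$, define the excess $\operatorname{ex}(S)=(k-1)|S|-|V(S)|$. Then w.h.p.
\begin{equation}\label{sparse}
\operatorname{ex}(S)<|S|/100\qquad\text{whenever }1\le|S|\le k^{-300}n .
\end{equation}
Indeed, a violation with $|S|=s$ requires at least $1.01s$ of the $ks$ slots to repeat an earlier variable. As $m\le n$, the union bound is $\sum_s(en/s)^s(ek^2s/n)^{1.01s}$, which tends to $0$.

\emph{Bad constraints.} Reveal the degrees. W.h.p.\ their empirical law is asymptotically Poisson with mean $d$. Let $F_0$ be the set of variables of degree $D$. Let $W_0$ consist of the first $\lfloor D^{20}m\rfloor$ variables of degree $D+1$; there are enough of these by \eqref{room}. Reveal the slots of all variables outside $F_0$.

Call a constraint \emph{bad} if its number of slots in $F_0$ is not $(1\pm\zeta)K$, or its number of slots in $W_0$ is not $(1\pm\zeta)K'$, or it repeats a variable of $W_0$, or it contains a variable of degree above $D^2$. As $n\to\infty$, the two counts are asymptotically binomial with means $K$ and $K'$, and the degree of the variable in a given slot is asymptotically $1+\mathrm{Poisson}(d)$. By Chernoff's bounds, a constraint is bad with probability at most $e^{-D^2}$. So with probability at least $1/2$, the set $B_0$ of bad constraints has size at most $e^{-D^2/2}m$. Assume this and \eqref{sparse}, and recall that $\log k=\Theta(D)$.

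\emph{Properties (b), (c), (d).} Start with $B=B_0$. Let $V_1=V(B)$, let $B'$ be the set of other constraints meeting $V_1$, and let $V_2=V(B')\setminus V_1$. Reveal all slots of the variables in $V_1\cup V_2$. While one of the following occurs, enlarge $B$ as indicated and update the sets.
\begin{itemize}
\item A constraint of $B'$ has two slots in $V_1$. Add it.
\item A variable of $V_2$ fills two slots of $B'$. Add the one or two constraints containing these slots.
\item A constraint outside $B\cup B'$ has two slots in $V_2$. Add one or two constraints of $B'$ containing the variables in these slots, and then the constraint itself.
\end{itemize}
Adding a constraint in which $s$ slots repeat an earlier variable changes the excess by $s-1$. So each step adds at most three constraints and raises the excess by at least $1$. The initial excess is at least $-|B_0|$. If $B_0\neq\emptyset$, then after $2|B_0|$ steps we would have $|B|\le7|B_0|$ and $\operatorname{ex}(B)\ge|B_0|$, contradicting \eqref{sparse}. Hence the process stops with $|B|\le7|B_0|$.

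Variables of degree above $D^2$ occur only in $B_0$, so $|B'|\le kD^2|B|$. In particular $|B\cup B'|$ and $|V_1\cup V_2|$ are at most $m/2$. Let $A$ be the set of remaining constraints. Obtain $W$ and $F$ from $W_0$ and $F_0$ by removing $V_1\cup V_2$. Each constraint of $A$ loses at most one slot in this way, and (b) and (c) follow. The process only reveals the whole blocks containing slots specified by its past. So the partition of the remaining slots is uniform, which is (d).

\emph{Property (a).} Suppose it fails. Let $S\subseteq B$ be a minimal set for which no valuation puts exactly $i_0$ ones in each constraint. Call a slot of $S$ \emph{shared} if its variable fills another slot of $S$. By minimality, each constraint of $S$ has at least two shared slots, since otherwise it could be satisfied last. Call it \emph{light} if it has exactly two, and \emph{heavy} otherwise.

Every shared variable $v$ occurs in a heavy constraint. If not, remove a constraint containing $v$, satisfy the others, and set $v$ to $0$. Each constraint containing $v$ then has at most one shared slot equal to $1$. It can be repaired with its $k-2$ unshared slots, a contradiction.

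Let $h$ be the number of shared slots in heavy constraints, and $\ell$ the number of light constraints. The number $u$ of shared variables satisfies $u\le\min(h,h/2+\ell)\le5h/8+3\ell/4$. There are at most $h/3$ heavy constraints, so
\[
\operatorname{ex}(S)\ge\frac{2h}3+\ell-u\ge\frac h{24}+\frac\ell4\ge\frac{|S|}8 .
\]
This contradicts \eqref{sparse}.

\emph{Property (e).} Write $x(v)=\sum_{a\ni v}x_a$, with multiplicity. We first show that, given the degrees, two statements hold w.h.p.

(i) \emph{If a set of $s\le m/D^2$ constraints has at most $2K's$ slots in $W_0$, then at most $K's/10$ of these slots repeat an earlier variable.}

Expose the $ks$ slots in order. While at most $2K's$ variables of $W_0$ have appeared, each slot repeats one of them with probability at most $4K'Ds/(km)$. So a given set fails with probability at most $(40eDs/m)^{K's/10}\le(s/m)^{K's/30}$. The union bound proves (i).

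(ii) \emph{Let $x\in\mathbb R^m$ have coordinates in $\frac1{8(D+1)}\mathbb Z$, with $\|x\|_1\le4m$ and at least $m/D^2$ coordinates of modulus at least $1$. Then $|x(v)|\ge1/4$ for at least $D^{18}m/3$ variables $v\in W_0$.}

There are $e^{O(Dm)}$ such vectors. List the constraints that contain the occurrences of the variables of $W_0$. The law of this list has density at most $(1-K'/k)^{-K'm}\le e^m$ with respect to independent uniform choices. For independent choices, $\Prob(|x(v)|\ge1/4)\ge D^{-2}$. Otherwise, conditioning on $D$ of the $D+1$ terms shows that some interval of length $1/2$ contains more than $(1-D^{-2})m$ coordinates. One of them has modulus at least $1$. So with probability at least $1-(D+1)D^{-2}$, all the terms have the same sign and modulus at least $1/2$, a contradiction. By Chernoff's bound, a given $x$ fails with probability $e^{-\Omega(D^{18}m)}$, and (ii) follows.

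Now let $x\in\mathbb R^A$. Let $t$ be the $\lceil m/D^2\rceil$th largest modulus of a coordinate. Write $x=x'+x''$, where $x''$ is $x$ clipped to $[-t,t]$. Then $x'$ has at most $m/D^2$ nonzero coordinates, and we treat it by expansion, as in \cite{BGIKS}. We have $|x'(v)|\ge2\max_{a\ni v}|x_a'|-\sum_{a\ni v}|x_a'|$. Sum this over $v\in W$, and apply (c) and (i) to the level sets of $|x'|$. We get
\[
\sum_{v\in W}|x'(v)|\ge(1-2\zeta-\tfrac15)K'\|x'\|_1\ge\tfrac34K'\|x'\|_1 .
\]
Consequently
\[
\sum_{v\in W}|x(v)|\ge\tfrac34K'\|x'\|_1-\tfrac54K'\|x''\|_1\ge\tfrac34K'\|x\|_1-2K'tm .
\]
If $\|x\|_1\ge4tm$, this is at least $K'\|x\|_1/4$, and (e) holds. Otherwise scale $x$ so that $t=1$, extend it by zero outside $A$, and round its coordinates towards $0$ to the grid of (ii). The rounding changes each $x(v)$ by at most $1/8$. Since $|W_0\setminus W|\le m/2$, at least $D^{18}m/4$ variables of $W$ have $|x(v)|\ge1/8$. Hence $\sum_{v\in W}|x(v)|\ge D^{18}m/32\ge D^{17}\|x\|_1$. \qed

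\end{document}
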